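# Minimal selection controllers for polytopic systems: mean-square gain and sharp complexity of neural network-based approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how steep the minimal selection controller of a polytopic system can be, and how large a rectified linear unit (ReLU) network must be to imitate it. We work with a normalized class of problems whose contractive polytope has a relative contraction margin $\delta$, and place no limit on the number of facets or generator matrices. With two or more inputs, the Lipschitz constant of the controller is unbounded over this class. Its mean-square gain, however, is $O(n/\delta)$ for $n$ states, and no higher moment is bounded. We then determine, for fixed dimensions and up to logarithmic factors, the worst-case product of size and depth that a network needs to reach uniform error $\varepsilon$. It is $\delta^{-(n-1)/2}\varepsilon^{-\kappa}$, where $\kappa=(n-1)/2$ for one input, $\kappa=n-1$ for two inputs, and $\kappa=n$ for three or more. The last exponent drops to $n-1$ when the inputs cannot saturate.

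## 1 Introduction

A linear system with polytopic uncertainty is commonly stabilized by computing a contractive polytope and using its gauge as a control Lyapunov function [2, 3]. The *minimal selection* controller [4] then applies, at every state, the smallest input that achieves the prescribed contraction.

### 1.1 The gain of the minimal selection controller

Fabiani and Goulart [1] show that this controller is piecewise affine (PWA) and compute its Lipschitz constant through a mixed-integer program. They also certify a ReLU surrogate whenever its worst-case error is small enough. These results apply to one system and one trained network at a time. Their estimate of the network complexity concerns exact reproduction, and depends on the number of affine regions.

Contractive polytopes often have very many facets, so it is natural to ask what can be said in advance. *Can the gain of the controller, and the size of an accurate surrogate, be bounded independently of the number of facets and of generator matrices?*

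### 1.2 Approach and related work

Optimization-based controllers need not be Lipschitz [4, 5]. The survey [6] collects conditions for Lipschitz, point-Lipschitz and Hölder regularity. Computing Lipschitz constants of multi-parametric quadratic programs is APX-hard [7].

Exact network representations of such laws grow with the number of regions [1, 9]. The closest a priori approximation result known to us is due to Li and You [8]. For model predictive control they obtain, through the approximation theorem of [10], a complexity of order $(\mathrm{Lip}/\varepsilon)^n$, where $\mathrm{Lip}$ is the Lipschitz constant of the policy. In our class $\mathrm{Lip}$ is unbounded, and the best uniform Hölder exponent is $1/2$. The same route would therefore give $\varepsilon^{-2n}$.

We use instead a convex potential, obtained by adding a multiple of the Lyapunov function to the control effort. Several ingredients are borrowed:

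- Controlling input errors by cost errors, and approximating the cost, are standard in approximate explicit control [11, 12].
- Our sampling lemma is an anisotropic version of the arguments of Dudley [13] and of Bronshtein and Ivanov [14].
- Differences of max-affine functions are used as networks in [9] and as regression models in [15].
- Deriving approximation lower bounds from the VC dimension follows Yarotsky [16].

### 1.3 Summary of contributions

The results hold under Standing Assumption 1, which fixes a normalization and a margin $\delta$.

1. We bound the mean-square gain independently of the numbers of facets, generators and inputs. The bound is asymptotically attained when the open-loop gain parameter $\alpha$ equals one. With two inputs, higher moments are unbounded (Theorem 1).
2. We build ReLU surrogates of logarithmic depth whose size depends neither on the number of facets or generators, nor on the Lipschitz constant (Theorem 2).
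3. We prove worst-case lower bounds that match up to logarithms, jointly in $\delta$ and $\varepsilon$, for every number of inputs (Theorem 3).

### Notation

The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\|\cdot\|_F$ is the Frobenius norm. The canonical basis vectors are $e_1,e_2,\dots$. A C-polytope is a polytope with the origin in its interior.

## 2 On the approximation of the minimal selection controller

Consider
$$x^+=\sum_{i=1}^M w_i(A_ix+B_iu),\qquad x\in\mathbb R^n,\ n\ge2,\quad u\in\mathcal U\subseteq\mathbb R^m,$$
where $w$ varies in the unit simplex and $\mathcal U$ is a closed polyhedron containing the origin. Let $\mathcal S=\{x\mid Fx\le\mathbf 1\}$ be a C-polytope in minimal representation, with gauge $\Psi(x)=\max_jF_{j,:}x$. We write $g(x)$ for a transposed row of $F$ that attains this maximum.

Given $\lambda\in(0,1)$, the minimal selection controller on $\mathcal S$ is
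$$\Phi(x)=\operatorname*{argmin}_{v\in\mathcal U}\ \tfrac12\|v\|^2\quad\text{s.t.}\quad\Psi(A_ix+B_iv)\le\lambda\Psi(x)\ \text{ for all } i. \tag{1}$$
A weighted cost $\frac12v^\top Hv$ reduces to (1) by a change of input coordinates. For $k=(i,j)$, put $a_k^\top=F_{j,:}A_i/\lambda$ and $b_k^\top=F_{j,:}B_i/\lambda$. The feasible set of (1) is then $\mathcal F(x)=\mathcal F_0(x)\cap\mathcal U$, where
$$\mathcal F_0(x)=\{v\mid a_k^\top x+b_k^\top v\le\Psi(x)\text{ for all }k\}.$$

**Standing Assumption 1.** For given $R\ge1$, $\alpha\ge1$ and $\delta\in(0,1/4]$:

- (A1) $\mathbb B\subseteq\mathcal S\subseteq R\,\mathbb B$;
- (A2) $\|a_k\|\le\alpha$ for all $k$;
- (A3) for each $x\in\mathcal S$ there is $\bar v\in\mathcal U$ with $\|\bar v\|\le\Psi(x)$ and $\Psi(A_ix+B_i\bar v)\le(1-\delta)\lambda\Psi(x)$ for all $i$. □

By convexity, (A3) only needs checking at the vertices of $\mathcal S$. Suppose $\mathcal S$ is contractive with some factor smaller than $\lambda$. Then the assumption holds for suitable $R,\alpha,\delta$ after rescaling states and inputs. No constraint qualification is assumed. Throughout, $C$ and $c$ denote positive constants that depend only on $n,m,R,\alpha$.

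It follows that $\|g(x)\|\le1$ and $\|\Phi(x)\|\le\Psi(x)$. Replacing $\Psi(x)$ in the constraints by a free parameter gives a strictly convex multi-parametric quadratic program, whose solution is continuous and PWA [18]. Hence $\Phi$ is continuous and PWA, as in [1, Th. 1]. Its Jacobian $K(x)$, defined almost everywhere, is the *local gain*.

If $\mathbb B\subseteq\mathcal U$, the input constraint can be dropped from (1), so $\Phi$ is positively homogeneous. The same holds if $m=1$, since the point of $\mathcal F_0(x)$ nearest to $0$ then lies between $0$ and $\bar v$.

For a feedforward ReLU network $\Phi_{\rm NN}$, the *size* $W$ is the number of nonzero weights and biases, and the *depth* $L$ is the number of affine layers. As in [1], its worst-case error is
$$\bar e_\infty=\max_{x\in\mathcal S}\|\Phi_{\rm NN}(x)-\Phi(x)\|_\infty .$$

## 3 Technical preliminaries

### 3.1 The control effort is convex up to the Lyapunov function

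**Lemma 1.** For each $x\in\mathcal S\setminus\{0\}$ there are $\mu\in[0,\Psi(x)/(4\delta)]$ and $q\in\mathbb R^n$, with $\|q\|\le\alpha\mu$, such that for all $y\in\mathcal S$
$$\tfrac12\|\Phi(y)\|^2-\tfrac12\|\Phi(x)\|^2\ \ge\ \tfrac12\|\Phi(y)-\Phi(x)\|^2+q^\top(y-x)-\mu\big(\Psi(y)-\Psi(x)\big). \tag{2}$$
□

*Proof.* Let $v=\Phi(x)$. The constraints are polyhedral, so there are multipliers $\mu_k\ge0$, vanishing on inactive constraints, with
$$\Big(v+\sum\nolimits_k\mu_kb_k\Big)^{\!\top}(v'-v)\ge0\quad\text{for all }v'\in\mathcal U .$$
Put $\mu=\sum_k\mu_k$ and $q=\sum_k\mu_ka_k$. If $v'\in\mathcal U$ satisfies $a_k^\top y+b_k^\top v'\le t$ for all $k$, then
$$v^\top(v'-v)\ \ge\ q^\top(y-x)-\mu\big(t-\Psi(x)\big). \tag{3}$$
Taking $v'=\Phi(y)$ and $t=\Psi(y)$ gives (2). Taking $y=x$, $v'=\bar v$ and $t=(1-\delta)\Psi(x)$ gives
$$\mu\delta\Psi(x)\le\|v\|\Psi(x)-\|v\|^2\le\Psi(x)^2/4 .$$
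■

### 3.2 Sampling convex functions on $\mathcal S$

Let $h$ be a real function on a set $\mathcal D\subseteq\mathcal S$, and let $\Lambda\geq1$. We call $\xi:\mathcal D\to\Lambda\mathbb B$ a *subgradient field* of $h$ if
$$D(y,x):=h(y)-h(x)-\xi(x)^\top(y-x)\ge0\quad\text{for all }x,y\in\mathcal D .$$
Points $x_1,\dots,x_N\in\mathcal D$ form an *$\eta$-sample* if $\min_jD(y,x_j)\le\eta$ for all $y\in\mathcal D$.

**Lemma 2.** Let $h$ have such a field, and let $\eta\in(0,1]$.

- (i) If $\mathcal D=\partial\mathcal S$, there is an $\eta$-sample with $N\le C(\Lambda/\eta)^{(n-1)/2}$.
- (ii) If $\mathcal D=\mathcal S\setminus\{0\}$, $h\ge0$, and $h/\Psi$ takes values in an interval of length $6$, there is an $\eta$-sample with $N\le C\Lambda^{(n-1)/2}\eta^{-n/2}\log(2\Lambda/\eta)$. □

*Proof.* To each $x\in\mathcal D$ attach
$$\theta=x/\Psi(x),\qquad s=1/\Psi(x)-1,\qquad\beta=\xi(x)^\top x-h(x).$$
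Let $\Delta$ denote the value at $y$ minus the value at $x$. Since $D(y,x)=\Delta\xi^\top y-\Delta\beta$, we have
$$D(y,x)\le\frac{D(y,x)}{\Psi(y)}+\frac{D(x,y)}{\Psi(x)}=\Delta\xi^\top\Delta\theta-\Delta\beta\,\Delta s. \tag{4}$$

We first bound $\Delta\xi^\top\Delta\theta$ using only $n-1$ coordinates. As $g^\top\theta=1$, some entry of $g=g(x)$ has modulus at least $1/(R\sqrt n)$. Split $\mathcal D$ into $2n$ classes according to the position and sign of such an entry. By symmetry, consider the class with $g_n\ge1/(R\sqrt n)$.

Put $\hat g=g/g_n$, and write $\xi=\tilde\xi+\xi_n\hat g$, so that $\tilde\xi_n=0$. For $x,y$ in this class, both $\hat g(y)^\top\Delta\theta$ and $-\hat g(x)^\top\Delta\theta$ are nonnegative. Since $\xi_n\le\Lambda$,
$$\Delta\xi^\top\Delta\theta\le\Lambda\,\Delta\chi^\top\Delta\theta,\qquad\chi:=\tilde\xi/\Lambda+\hat g .$$
Here $\|\chi\|\le C$, and $\chi_n=1$ is constant. Using $ab\le(a+b)^2/4$, we get
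$$\Delta\xi^\top\Delta\theta\le\tfrac14\|\Delta Z\|^2,\qquad Z:=\sqrt\Lambda\,(\chi_i+\theta_i)_{i<n}\in[-C\sqrt\Lambda,C\sqrt\Lambda]^{n-1}. \tag{5}$$

(i) Here $\Delta s=0$. Cut the cube in (5) into cells of diameter at most $\sqrt\eta$. From each class, pick one point for each cell that its values of $Z$ meet. By (4) and (5), these points form an $\eta$-sample.

(ii) Letting $y\to0$ in $D(y,x)\ge0$ gives $\beta\ge0$, while $h\ge0$ gives $\beta\le\Lambda R$. Moreover, $D(\theta,x)\ge0$ reads
$$s\beta\le h(\theta)-h(x)/\Psi(x)\le6 .$$

Points with $s>4\Lambda R/\eta$ have norm below $\eta/(4\Lambda)$. For two such points, $D(y,x)\le2\Lambda\|y-x\|\le\eta$, so one sample serves them all.

Divide the remaining points into $O(\log(2\Lambda/\eta))$ layers. The first is $\{s\le2T\}$ with $T=1/\Lambda$. The others are $\{T<s\le2T\}$ with $T=2^i/\Lambda$, $i\ge1$. On each layer, $Z':=s/T-T\beta$ is bounded by $C$, and $-\Delta\beta\,\Delta s\le(\Delta Z')^2/4$.

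Now argue as in (i) with the pair $(Z,Z')$. Each class and layer needs at most $C(\Lambda/\eta)^{(n-1)/2}\eta^{-1/2}$ points. ■

### 3.3 From samples to networks

A binary tree computes the maximum of $N$ affine functions with size $O(N)$ and depth $O(\log 2N)$. If the functions are linear, the tree has no biases.

**Lemma 3.** Let $f,h$ be real functions on $\mathcal D$, let $f_j,\ell_j$ ($j\le N$) be affine, and put $D_j=h-\ell_j$. Suppose that, on $\mathcal D$,
$$|f_j-f|\le\frac\varepsilon2+\frac{D_j}\varepsilon\ \text{ for all }j,\qquad\min_jD_j\le\frac{\varepsilon^2}2 .$$
Then $\hat f:=\max_j\{f_j+\ell_j/\varepsilon\}-\max_j\ell_j/\varepsilon$ satisfies $|\hat f-f|\le\varepsilon$ on $\mathcal D$. □

*Proof.* We have
$$\hat f-f=\max_j\{f_j-f-D_j/\varepsilon\}+\min_jD_j/\varepsilon ,$$
and each of the two terms is at most $\varepsilon/2$. If $j$ minimizes $D_j$, then $\hat f-f\ge f_j-f\ge-\varepsilon$. ■

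## 4 Characterization of the controller gain

**Theorem 1.**

- (i) Every problem satisfying Standing Assumption 1 obeys
$$\frac1{\operatorname{vol}\mathcal S}\int_{\mathcal S}\|K(x)\|_F^2\,dx\ \le\ \frac{n\alpha-1}{4\delta}.$$
- (ii) For $\alpha=1$, $R=n$ and any $m\ge1$, there are problems whose mean-square gain is $(1-o(1))\frac{n-1}{4\delta}$ as $\delta\to0$.
- (iii) Let $m\ge2$, $\alpha=2$, $R=\sqrt n$, and fix $\delta$. For every $t\in(0,1/2]$ there is a problem, with $M=2$ and $\mathcal S$ a cube, such that $\|K\|_F\ge1/(8t)$ on a fraction $t^2/n$ of $\mathcal S$. Thus the Lipschitz constant and all moments of order greater than two are unbounded. □

*Proof.* (i) Let
$$G=\tfrac12\|\Phi\|^2+\Psi^2/(8\delta).$$
By (2) and the convexity of $\Psi$, the vector $q+\big(\frac{\Psi(x)}{4\delta}-\mu\big)g(x)$ is a subgradient of $G$ at $x\neq0$. Its norm is at most $\alpha/(4\delta)$. The origin minimizes $G$. Hence $G$ is convex, with gradients bounded by $\alpha/(4\delta)$.

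Partition $\mathcal S$ into polytopes on which both $\Phi$ and $\Psi$ are affine. On each of them, the Laplacian of $G$ equals $\|K\|_F^2+\|g\|^2/(4\delta)$. Apply the divergence theorem on each polytope and add up. By convexity, the two fluxes across an interior interface have a nonpositive sum. Therefore
$$\int_{\mathcal S}\Big(\|K\|_F^2+\frac{\|g\|^2}{4\delta}\Big)\le\frac{\alpha}{4\delta}\operatorname{area}(\partial\mathcal S).$$

Let $\mathcal S_j$ be the pyramid with apex $0$ over the $j$-th facet, and let $\rho_j=\|F_{j,:}\|\le1$. That facet has area $n\rho_j\operatorname{vol}\mathcal S_j$, so
$$\int_{\mathcal S}\|K\|_F^2\le\frac1{4\delta}\sum_j(n\alpha\rho_j-\rho_j^2)\operatorname{vol}\mathcal S_j .$$
Since $n\alpha\ge2$, the function $n\alpha\rho-\rho^2$ increases on $[0,1]$. The claim follows.

(ii) Let $\mathcal U=[-1,1]^m$. Let $\mathcal S$ be the regular simplex with unit facet normals $g_0,\dots,g_n$, so that $g_i^\top g_j=-1/n$ for $i\ne j$. For each pair $i<j$, take
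$$A_{ij}=\tfrac{\lambda(1+\delta)}2\,g_0(g_i+g_j)^\top,\qquad B_{ij}=-2\delta\lambda\,g_0e_1^\top .$$
Then (A2) holds with $\alpha=1$. Moreover,
$$\Psi(A_{ij}x+B_{ij}v)=\lambda\max\{z,-z/n\},\qquad z=\tfrac{1+\delta}2(g_i+g_j)^\top x-2\delta v_1 .$$

Since $\sum_lg_l=0$, we have $(g_i+g_j)^\top x\ge-(n-1)\Psi(x)$. Hence $-z/n\le\frac58\Psi(x)$ whenever $0\le v_1\le\Psi(x)$. It follows that $\bar v=\Psi(x)e_1$ satisfies (A3), and that
$$\Phi(x)=\frac{1}{4\delta}\max\{0,\ (1+\delta)\Psi_2(x)-(1-\delta)\Psi(x)\}\,e_1 ,$$
where $\Psi_2(x)$ is the second largest of the numbers $g_l^\top x$. Where $\Phi\neq0$, this gives $\|K\|_F^2\ge(n+1)/(8n\delta^2)$.

On facet $i$, the numbers $(1-g_j^\top x)/(n+1)$, $j\ne i$, are barycentric coordinates. There $\Phi\ne0$ exactly when the smallest of them is below $r=\frac{2\delta}{(1+\delta)(n+1)}$. This happens on a fraction $1-(1-nr)^{n-1}$ of each facet and, by homogeneity, of $\mathcal S$. The mean-square gain is therefore at least
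$$\frac{n+1}{8n\delta^2}\big(1-(1-nr)^{n-1}\big)=(1-o(1))\frac{n-1}{4\delta}.$$

(iii) Let $\mathcal S=[-1,1]^n$, $\mathcal U=[-1,1]^m$, and
$$A_\pm=\lambda e_1\big((1+\tfrac\delta2)e_1\pm\tfrac\delta4e_2\big)^\top,\qquad B_\pm=-2\delta\lambda\,e_1(e_1\pm te_2)^\top .$$
The constraints in (1) read
$$\big|(1+\tfrac\delta2)x_1\pm\tfrac\delta4x_2-2\delta(v_1\pm tv_2)\big|\le\|x\|_\infty ,$$
and $\bar v=x_1e_1$ satisfies (A3).

The set where $\|x\|_\infty=x_1$ and $|x_2|\le2t^2x_1$ is a fraction $t^2/n$ of $\mathcal S$. On this set, the input
$$v=\frac{x_1}{4}e_1+\frac{x_2}{8t}e_2$$
makes both expressions inside the modulus equal to $x_1$. It also lies in the cone spanned by $e_1\pm te_2$. Hence $v=\Phi(x)$, and the gain is at least $1/(8t)$. ■

By (2), the controller also satisfies $\|\Phi(y)-\Phi(x)\|^2\le(\alpha/\delta)\|y-x\|$. The example in (iii) shows that this Hölder exponent $1/2$ cannot be improved.

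## 5 Constructing ReLU-based surrogates

Define
$$\kappa=\begin{cases}(n-1)/2&\text{if }m=1,\\ n-1&\text{if }m=2,\text{ or if }m\ge3\text{ and we require }\mathbb B\subseteq\mathcal U,\\ n&\text{if }m\ge3\text{ and }\mathcal U\text{ is arbitrary,}\end{cases}$$
and put
$$Q=\delta^{-(n-1)/2}\varepsilon^{-\kappa},\qquad\mathsf L=\log\frac1{\delta\varepsilon}.$$

**Theorem 2.** For every problem satisfying Standing Assumption 1 and every $\varepsilon\in(0,1]$, there is a ReLU network with
$$\bar e_\infty\le\varepsilon,\qquad W\le CQ\,\mathsf L,\qquad L\le C\,\mathsf L .$$
If $m=1$ or $\mathbb B\subseteq\mathcal U$, the network can be taken without biases, with $W\le CQ$, and with $\|\Phi_{\rm NN}(x)-\Phi(x)\|_\infty\le\varepsilon\Psi(x)$ on $\mathcal S$. □

Two results are needed before the proof. The first concerns the homogeneous law $\tilde\Phi(x)=\Psi(x)\Phi(x/\Psi(x))$, with $\tilde\Phi(0)=0$, which agrees with $\Phi$ on $\partial\mathcal S$.

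**Proposition 1.** For any $m$, any $\mathcal U$ and any $\varepsilon\in(0,1]$, there is a network without biases, of size at most $C(\delta\varepsilon^2)^{-(n-1)/2}$ and depth at most $C\mathsf L$, such that $\|\Phi_{\rm NN}-\tilde\Phi\|_\infty\le\varepsilon\Psi$. □

*Proof.* Let $\Gamma=1+\alpha R/(4\delta)$, and let $h=\frac12\|\Phi\|^2+\Gamma$ on $\partial\mathcal S$. With $q$ from Lemma 1, put
$$\gamma_x=h(x)-q^\top x\in[1,2\Gamma],\qquad\xi(x)=q+\gamma_x\,g(x).$$
Then $\xi(x)^\top x=h(x)$ and $\|\xi(x)\|\le3\Gamma$. For $x,y\in\partial\mathcal S$, inequality (2) gives
$$D(y,x)=h(y)-\xi(x)^\top y\ \ge\ \tfrac12\|\Phi(y)-\Phi(x)\|^2+\big(1-g(x)^\top y\big).$$

Take an $(\varepsilon^2/2)$-sample $\{x_j\}$ from Lemma 2(i). For the output $f=\Phi_i$, set $\ell_j(y)=\xi(x_j)^\top y$ and $f_j(y)=\Phi_i(x_j)\,g(x_j)^\top y$. On $\partial\mathcal S$,
$$|f_j(y)-f(y)|\le\|\Phi(y)-\Phi(x_j)\|+\big(1-g(x_j)^\top y\big)\le\frac\varepsilon2+\frac{D(y,x_j)}\varepsilon .$$
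Lemma 3 gives error at most $\varepsilon$ on $\partial\mathcal S$. All the $f_j$ and $\ell_j$ are linear, so the estimate extends by homogeneity. ■

The second result explains why two inputs are special. In the plane, saturation can be recovered from a fixed number of support values of the feasible set.

Let $m=2$, and let $\Phi_0$ be the controller (1) for $\mathcal U=\mathbb R^2$. For $l=1,\dots,64$, let $\omega_l$ be the unit vector at angle $l\pi/32$, and define
$$\sigma_l(x)=\min\{\omega_l^\top v\mid v\in\mathcal F(x),\ \|v\|_\infty\le2\Psi(x)\}.$$
Put $z_0=\Phi_0(x)$. For $l\ge1$, let $z_l$ solve $\omega_l^\top z=\sigma_l(x)$ and $\omega_{l+1}^\top z=\sigma_{l+1}(x)$, with indices taken modulo $64$. Finally, let
$$E(z)=\|z\|+2\|z-z_0\|+8\max\Big\{0,\ \max_l\big(\sigma_l(x)-\omega_l^\top z\big)\Big\}.$$

**Proposition 2.** There is an absolute constant $c_0>0$ such that, for $x\in\mathcal S$ and $i=1,2$,
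$$\Phi_i(x)=\max_{0\le l\le64}\Big\{(z_l)_i-\frac{E(z_l)}{c_0}\Big\}+\min_{0\le l\le64}\frac{E(z_l)}{c_0}. \tag{6}$$
□

*Proof.* Let $v=\Phi(x)$. Formula (6) follows once we show that $v$ is one of the $z_l$ and that
$$E(z)-E(v)\ge c_0\|z-v\|\quad\text{for all }z\in\mathbb R^2. \tag{7}$$
Note that the last term of $E$ vanishes at $v$. If $v=z_0$, then (7) holds with constant $1$ by the triangle inequality.

Suppose now that $v\ne z_0$, so that $\|z_0\|<\|v\|$. Put $e=v/\|v\|$ and $d=(v-z_0)/\|v-z_0\|$. Then $e^\top d>0$. Measure angles from $e$, oriented so that $d$ has angle $\psi\in[0,\pi/2)$. Consider the convex cone
$$\mathcal N=\{\omega\mid\omega^\top(z-v)\ge0\text{ for all }z\in\mathcal F(x)\}.$$

The optimality conditions give $v=\nu_0+\nu_1$, where $\nu_0^\top(z-v)\ge0$ on $\mathcal F_0(x)$ and $\nu_1^\top(z-v)\ge0$ on $\mathcal U$. Since $0\in\mathcal U$, we have $\nu_1^\top e\le0$, and hence $\nu_0^\top e>0$. Since $z_0\in\mathcal F_0(x)$, we have $\nu_0^\top d\le0$.

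Thus $\nu_0$ has angle in $(-\pi/2,\psi-\pi/2]$, and $\nu_1=v-\nu_0$ has angle in $[\pi/2,\pi)$. As $\mathcal N$ contains $\nu_0$, $e$ and $\nu_1$, it contains every direction with angle in $[\psi-\pi/2,\pi/2]$.

Whenever $\omega_l\in\mathcal N$, we have $\sigma_l(x)=\omega_l^\top v$. The arc just found contains two consecutive $\omega_l$, so $v$ is one of the $z_l$.

The convex function $\|z\|+2\|z-z_0\|$ has gradient $\gamma=e+2d$ at $v$. We have $2\le\|\gamma\|\le3$ and $\gamma^\top e\ge1$, so the angle of $\gamma$ lies in $[\psi/2,\arccos\frac13]$. Hence $\mathcal N$ contains all directions within $\pi/16$ of $\gamma$.

Among the $\omega_l$, choose $\omega'$ and $\omega''$ on opposite sides of $\gamma$, each at an angle between $\pi/32$ and $\pi/16$ from it. Then $\gamma=\mu'\omega'+\mu''\omega''$, where $\mu'+\mu''\le4$ and both coefficients exceed a positive absolute constant. With $s'=\omega'^\top(z-v)$ and $s''=\omega''^\top(z-v)$,
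$$E(z)-E(v)\ge\mu's'+\mu''s''+8\max\{0,-s',-s''\}\ge\mu'|s'|+\mu''|s''| .$$
The angle between $\omega'$ and $\omega''$ lies in $[\pi/16,\pi/8]$, so (7) follows. ■

*Proof of Theorem 2.* In each case below, the depth is logarithmic in the number of samples, and hence at most $C\mathsf L$.

*One input.* We may drop $\mathcal U$. Suppose that $a_k^\top x>\Psi(x)$ for some $x\in\mathcal S$. Then (A3) forces $|b_k|>\delta$. Projecting $0$ onto the interval $\mathcal F_0(x)$ therefore gives $\Phi=h_+-h_-$, where
$$h_\pm(x)=\frac{\Psi(x)}\delta+\max\Big\{0,\ \max_{k:\ \mp b_k>\delta}\frac{a_k^\top x-\Psi(x)}{|b_k|}\Big\}.$$
Since $1/|b_k|<1/\delta$, each $h_\pm$ is a maximum of linear functions whose gradients have norm at most $\alpha/\delta$. By Lemma 2(i), the maximum of $C(\delta\varepsilon)^{-(n-1)/2}$ of these functions lies between $h_\pm-\varepsilon\Psi$ and $h_\pm$. The difference of the two maxima is the required network.

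*No saturation, $m\geq2$.* If $\mathbb B\subseteq\mathcal U$, then $\Phi=\tilde\Phi$, and Proposition 1 applies.

*Three or more inputs.* Let
$$h=\tfrac12\|\Phi\|^2+\frac{\Psi}{4\delta},\qquad\xi(x)=q+\Big(\frac1{4\delta}-\mu\Big)g(x).$$
By (2), $\xi$ is a subgradient field on $\mathcal S\setminus\{0\}$ with $\Lambda=\alpha/(4\delta)$, and
$$D(y,x)\ge\tfrac12\|\Phi(y)-\Phi(x)\|^2 .$$
The ratio $h/\Psi$ varies by at most $1/2$. Lemma 2(ii) thus gives an $(\varepsilon^2/2)$-sample of size at most $C\delta^{-(n-1)/2}\varepsilon^{-n}\mathsf L$.

Apply Lemma 3 to each output, with the constants $f_j=\Phi_i(x_j)$ and with $\ell_j(y)=h(x_j)+\xi(x_j)^\top(y-x_j)$. The error bound extends to the origin by continuity.

*Two inputs.* The additional constraints in the definition of $\sigma_l$ can be written as $\pm v_i/2\le\Psi(x)$. They have the same form as those of $\mathcal F_0(x)$, and $\bar v$ meets them with margin $\delta$.

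Repeat the derivation of (3), with $\omega_l$ in place of the cost gradient $v$. For $x\neq0$, this gives
$$\sigma_l(y)-\sigma_l(x)\ge q^\top(y-x)-\mu\big(\Psi(y)-\Psi(x)\big),$$
where $\|q\|\le\alpha\mu$ and $0\le\mu\le(1+2\sqrt2)/\delta\le4/\delta$.

Hence $h_l=\sigma_l+4\Psi/\delta$ has a subgradient field with $\Lambda=4\alpha/\delta$. Since $|\sigma_l|\le3\Psi$, Lemma 2(ii) applies to $h_l$. Lemma 2(i) applies to $4\Psi/\delta$. Subtracting the two resulting maxima approximates $\sigma_l$ within $\varepsilon$, with size at most $C\delta^{-(n-1)/2}\varepsilon^{-n/2}\mathsf L$.

Proposition 1 approximates $\Phi_0$ within $\varepsilon$, with size at most $C\delta^{-(n-1)/2}\varepsilon^{-(n-1)}$.

The right-hand side of (6) is a fixed Lipschitz function of $(z_0,\sigma_1,\dots,\sigma_{64})$. It is built from boundedly many linear maps, maxima, and Euclidean norms of bounded planar vectors. Each such norm is within $\varepsilon$ of a maximum of $O(\varepsilon^{-1/2})$ linear functions.

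Composing these networks gives error $C\varepsilon$. Since $n/2\le n-1$, the total size is at most $CQ\mathsf L$. Rescaling $\varepsilon$ completes the proof. ■

## 6 Network complexity, closed-loop guarantees and discussion

### 6.1 Matching lower bounds

We use the following result of Bartlett, Harvey, Liaw and Mehrabian [17]. The signs of the functions computed by a fixed ReLU architecture, with $W\geq2$ parameters and $L$ layers, form a class of VC dimension $O(WL\log W)$.

**Theorem 3.** Let $\alpha\ge2$, $R\ge\sqrt n$, $\lambda\in(0,1)$, $\delta\in(0,1/4]$ and $\varepsilon\in(0,1/100]$. In each case in the definition of $\kappa$, there is a problem satisfying Standing Assumption 1, with $\mathcal S$ symmetric and $\mathcal U$ a box, for which every ReLU network with $\bar e_\infty\le\varepsilon$ obeys
$$WL\log(W+2)\ge cQ .$$
Any encoding from which $\Phi$ can be recovered within $\varepsilon$ needs $cQ$ bits in the worst case. □

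*Proof.* We construct $N\ge cQ$ test states at which the controller can realize an arbitrary sign pattern.

*The system.* Given $\varrho\in(0,1]$, let $\mathcal Y$ be a maximal $\varrho$-separated set of unit vectors within distance $1/(8\sqrt n)$ of $e_1$. Then $|\mathcal Y|\ge c\varrho^{-(n-1)}$. Put
$$\mathcal S=\{x\mid\|x\|_\infty\le1,\ |y^\top x|\le1\text{ for all }y\in\mathcal Y\}.$$
This set satisfies (A1), and $\Psi=1$ on $\mathcal Y\cup\{e_1\}$.

A test $k$ consists of a state $x_k=r_ky_k$, with $y_k\in\mathcal Y$ and $r_k\in(0,1]$, together with two vectors $z_k,\nu_k\in\mathbb R^m$. Write $\beta_k=\nu_k^\top z_k$. For all tests $k,l$ we require
$$\tfrac78\le\nu_k^\top e_1\le1,\qquad0\le\beta_k\le\tfrac14,\qquad|\nu_k^\top z_l|\le1, \tag{8}$$
$$4\delta\,\nu_k^\top(z_k-z_l)\le\|y_k-y_l\|^2. \tag{9}$$
Each test contributes one generator,
$$A_k=\lambda(1+2\delta\beta_k)\,e_1y_k^\top,\qquad B_k=-2\delta\lambda\,e_1\nu_k^\top .$$
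These matrices satisfy (A2), and the corresponding constraint in (1) is
$$|(1+2\delta\beta_k)y_k^\top x-2\delta\nu_k^\top v|\le\Psi(x). \tag{10}$$

Take $\bar v=x_1e_1$, which will belong to $\mathcal U$ in each case below. We have $|(e_1-y_k)^\top x|\le\Psi(x)/8$. By (8), the left-hand side of (10) at $\bar v$ is therefore at most
$$\big(1-2\delta(\nu_k^\top e_1-\beta_k)+\tfrac\delta4\big)\Psi(x)\le(1-\delta)\Psi(x).$$
Thus (A3) holds.

At $x=x_l$ and $v=r_lz_l$, the expression inside the modulus in (10) is at least $-r_l$. By (9), it is at most
$$r_l\big(y_k^\top y_l+2\delta\nu_k^\top(z_k-z_l)\big)\le r_l=\Psi(x_l).$$
So $r_lz_l\in\mathcal F_0(x_l)$. On the other hand, constraint $l$ at $x_l$ forces $\nu_l^\top v\ge r_l\beta_l$. Consequently,
$$\Phi(x_l)=r_lz_l\quad\text{if }r_lz_l\text{ is the least-norm point of }\{v\in\mathcal U\mid\nu_l^\top v\ge r_l\beta_l\}. \tag{11}$$

*The tests.* Fix arbitrary signs $\varsigma_k=\pm1$. Put $t=25\varepsilon$ and, when $m\ge2$, $\omega_k=\sqrt{1-t^2}\,e_1+\varsigma_kt\,e_2$.

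(a) For $m=1$, take $\mathcal U=[-1,1]$ and $\varrho^2=16\delta\varepsilon$. Use one test for each point of $\mathcal Y$, with
$$r_k=1,\qquad\nu_k=1,\qquad z_k=2\varepsilon(1+\varsigma_k).$$
Conditions (8) and (9) hold, and (11) gives $\Phi(x_k)-2\varepsilon=2\varepsilon\varsigma_k$.

(b) For $m\ge2$, take $\mathcal U=[-1,1]^m\supseteq\mathbb B$ and $\varrho^2=2\delta t^2$. Use one test for each point of $\mathcal Y$, with
$$r_k=1,\qquad\nu_k=\omega_k,\qquad z_k=\omega_k/4 .$$
Here $\nu_k^\top(z_k-z_l)\le t^2/2$, so (8) and (9) hold. By (11), $\Phi_2(x_k)=\varsigma_kt/4$.

(c) For $m\ge3$, take $\mathcal U=\{v\in[-1,1]^m\mid|v_3|\le1/20\}$ and $\varrho^2=2\delta t^2$. Use one test for each pair $(y_k,\gamma_k)$, where $y_k\in\mathcal Y$ and $\gamma_k$ ranges over a grid of spacing $t$ in $[1/20,1/10]$. With $\phi_k=(\frac12-\gamma_k)^2$, set
$$r_k=\frac1{20\gamma_k},\qquad z_k=\phi_k\omega_k+\gamma_ke_3,\qquad\nu_k=\omega_k+(1-2\gamma_k)e_3 .$$
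Then $\beta_k=\frac14-\gamma_k^2$, and (8) holds. Moreover,
$$\nu_k^\top(z_k-z_l)=\tfrac12\phi_l\|\omega_k-\omega_l\|^2-(\gamma_k-\gamma_l)^2\le\tfrac{t^2}2-(\gamma_k-\gamma_l)^2 .$$
Distinct tests differ in $\gamma$ or in $y$, so (9) holds.

The input $r_kz_k$ lies in $\mathcal U$, and its third coordinate equals $1/20$. Also,
$$z_k=\phi_k\nu_k-\big(2(\tfrac12-\gamma_k)^3-\gamma_k\big)e_3 ,$$
where the bracket is at least $0.128-0.1>0$. These are the optimality conditions required in (11). Hence $\Phi_2(x_k)=\varsigma_kr_k\phi_kt$, and $r_k\phi_kt\ge0.08\,t=2\varepsilon$.

*Counting.* In each case there are $N\ge cQ$ test states, and they do not depend on the signs. Any function within $\varepsilon$ of $\Phi$ reveals all the signs when one output is compared with a fixed threshold. This proves the bound on the number of bits.

Suppose every sign pattern is realized by a network with $WL\log(W+2)\le T$. Delete unused neurons, so that at most $W$ hidden neurons remain. There are then at most $2^{CT}$ possible architectures, each of VC dimension at most $d=\lceil CT\rceil$. If $N>d$, Sauer's lemma gives $2^N\le2^{CT}(eN/d)^d$. This forces $N\le C'T$, which proves the claim. ■

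Under the hypotheses of Theorem 3, the least product $WL$ that suffices for all problems in the class thus lies between $cQ/\mathsf L$ and $CQ\,\mathsf L^2$.

### 6.2 Closed-loop guarantees and input constraints

Let $\tau=\max_{i,j}\|F_{j,:}B_i\|_1$. As in the proof of [1, Prop. 1], a network with $\bar e_\infty\le\varepsilon$ gives
$$\Psi(x^+)\le\lambda\Psi(x)+\tau\varepsilon\quad\text{on }\mathcal S .$$
Given $\rho\in(\lambda,1)$ and $b\in(0,1)$, the choice $\tau\varepsilon\le(\rho-\lambda)b$ yields $\Psi(x^+)\le\rho\max\{\Psi(x),b\}$. This is ultimate boundedness in $b\mathcal S$. Theorem 2 therefore gives, before any training, a network size at which this certificate can be met.

For any $\mathcal U$, the law $\tilde\Phi$ is also feasible for (1). The network of Proposition 1 hence gives
$$\Psi(x^+)\le(\lambda+\tau\varepsilon)\Psi(x),$$
which is exponential stability as soon as $\lambda+\tau\varepsilon<1$. So the exponent $n$ is only paid when one insists on imitating $\Phi$ in the interior of $\mathcal S$.

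If $[-u_0,u_0]^m\subseteq\mathcal U$, dividing the output of either network by $1+\varepsilon/u_0$ enforces the input constraint. The error bound is then multiplied by at most $1+1/u_0$.

### 6.3 Discussion

The systems in Theorem 3 are stabilized, with the better factor $(1-\delta)\lambda$, by the linear feedback $u=x_1e_1$. The lower bound thus measures the cost of imitating the minimal selection, and says nothing about the cost of stabilization.

These systems have a number of generators of order $Q$. A particular problem with few facets and generators may need a much smaller network.

We have not tracked how the constants depend on the dimensions, nor the offline cost of choosing the samples. Selection policies with a state–input cross term in the cost are not treated.

## 7 Conclusion

Under a contraction margin, the minimal selection controller can be arbitrarily steep, but only on a set small enough for its mean-square gain to stay bounded. The convex potential behind this fact also yields ReLU surrogates of worst-case optimal complexity, up to logarithms. The exponent in the accuracy doubles when a second input is added. It grows once more, by one, when a third input is present and saturation can occur.
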